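# Long-Run Bisimulation Metrics Characterize Finite Models and Independent Innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

A bisimulation metric compares two states of a Markov process through the discounted cost of their best coupling. Ferns and Precup asked what this metric represents as the discount factor tends to one. We answer the question for stationary processes on arbitrary standard Borel spaces. For an ergodic aperiodic process, the limiting mean distance between independent states is, within a factor of two, the least error that one finite-state model can achieve at all discount factors. It vanishes exactly when state aggregation converges uniformly in the discount, exactly when a model fitted to one trajectory does so, and exactly when the process can be simulated as a fixed function of past independent noise. We then prove an isomorphism theorem for such processes. This yields a necessary and sufficient condition for an arbitrary stationary process to be a causal, causally invertible function of an i.i.d. sequence, a problem that goes back to Wiener.

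## 1 INTRODUCTION

Markov decision processes (MDPs) with large or continuous state spaces are usually analysed through finite models, obtained by aggregating states or by counting transitions in data. The standard guarantees for such models deteriorate with the planning horizon. A basic question is whether this deterioration is real: which processes have finite models that remain accurate however far ahead one looks?

Bisimulation metrics are a natural measure of accuracy. They were introduced in formal verification (Desharnais et al., 2004) and adapted to continuous MDPs by Ferns et al. (2011). Ferns and Precup (2014) showed that the metric $\rho_c$ with discount factor $c$ is the value function of an optimal coupling of the process with itself. They conjectured that it can be computed in polynomial time for finite MDPs, which is now known (Suilen & Pérez, 2026). They also asked about the limit $c\uparrow1$ and its relation to average-reward couplings, observing that the limit may collapse and identify all states.

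We show that this collapse is exactly the condition for finite models to exist. Call a stationary process *forgetful* if the mean $\rho_c$-distance between two independent states tends to zero as $c\uparrow 1$. Theorem 3.4 characterizes finite approximability and learnability by forgetfulness, with no assumption of continuity or of a mixing rate.

The same condition answers an older question. Wiener (1958) asked when a stationary process $(Y_t)$ has *independent innovations*, that is, an i.i.d. sequence $(\xi_t)$ such that
$$\xi_t=\Psi(Y_t,Y_{t-1},\dots),\qquad Y_t=\Phi(\xi_t,\xi_{t-1},\dots).$$
A trivial remote past is not sufficient (Rosenblatt, 2009). Hoffman and Rudolph (2002) found the answer when the next value, given the past, is uniform on a fixed finite number of points. Theorem 3.10 gives the answer for every stationary process. In Wiener's setting of continuous conditional distributions, it says that independent innovations exist if and only if the process is forgetful. To our knowledge, both this case and the general criterion are new.

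Section 2 reviews stationary models, couplings and bisimulation metrics. Section 3 contains the results and their proofs. Section 4 compares them with earlier work, and Section 5 discusses what remains open.

## 2 BACKGROUND

All spaces are standard Borel, all maps and kernels are Borel, and $\sigma$-algebras are compared up to null sets. We write $p(f)$ for an integral, $\psi p$ for the image of a measure $p$ under a map $\psi$, and $\Lambda(p,q)$ for the set of couplings of $p$ and $q$.

### 2.1 PROBABILITIES WITH FIXED MARGINALS

A *product function* on a countable product $\prod_i S_i$ is a finite product of bounded functions of single coordinates.

**Lemma 2.1.** *Fix a probability on each $S_i$. The laws on $\prod_iS_i$ with these marginals form a compact metrizable space in the weakest topology that makes the integrals of product functions continuous. The topology is unchanged if the factors are restricted to $L^1$-dense classes of bounded functions.*

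*Proof.* Approximate the factors in $L^1$, one at a time. Since the marginals are fixed, the error is uniform over the laws considered. This proves the second claim. Choosing bounded continuous factors for Polish topologies on the $S_i$ gives the weak topology, in which the set is closed and tight. □

### 2.2 STATIONARY MODELS

Fix a countable action set $A$ and a probability $\alpha$ on $A$ with full support.

**Definition 1.** A *model* $M=(S,P,r,\mu)$ consists of Markov kernels $P=(P_a)_{a\in A}$ on $S$, a reward $r:S\to[0,1]$, and a probability $\mu$ invariant under $\sum_a\alpha(a)P_a$. Its *run* is the stationary process $(A_t,X_t)_{t\in\mathbb Z}$ in which $X_t\sim\mu$, the action $A_{t+1}\sim\alpha$ is independent of the past, and $X_{t+1}$ is drawn from $P_{A_{t+1}}(X_t)$.

An MDP in equilibrium under a stationary policy is a model with one action. This is the main case to keep in mind. Several actions are needed for the general form of Wiener's problem.

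A second model is written $N=(T,Q,r,\nu)$, with run $(A_t,Z_t)$. Its *history* at time $t$ is $G_t=(A_{t-s},Z_{t-s})_{s\ge0}$. Given a function $f$ from histories to $[0,1]$, let $N[f]$ be the model whose states are histories and whose reward is $f$. In it, action $a$ appends $(a,z')$ to a history with latest state $z$, where $z'\sim Q_a(z)$.

### 2.3 COUPLINGS AND JOININGS

A *coupling* $K\in\Lambda(P,Q)$ is a family of kernels on $S\times T$ with $K_a(x,z)\in\Lambda(P_a(x),Q_a(z))$. It is run with i.i.d. actions of law $\alpha$. Put $\theta(x,z)=|r(x)-r(z)|$. The discounted and average values of $K$ are
$$V_c(K)(x,z)=(1-c)\,\mathbb E_{x,z}\sum_{t\ge0}c^t\theta(X_t,Z_t),\qquad J(K)(x,z)=\limsup_{n}\frac1n\,\mathbb E_{x,z}\sum_{t<n}\theta(X_t,Z_t).$$

**Definition 2.** A *joining* of $M$ and $N$ is the law of a stationary process $(A_t,X_t,Z_t)_{t\in\mathbb Z}$ with $X_t\sim\mu$ and $Z_t\sim\nu$ such that:

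- $A_{t+1}\sim\alpha$ is independent of the joint past up to time $t$;
- given that past and $A_{t+1}=a$, the states $X_{t+1}$ and $Z_{t+1}$ have laws $P_a(X_t)$ and $Q_a(Z_t)$.

These conditions amount to the identities
$$\mathbb E[F\,1_{A_1=a}\,f(X_1)]=\alpha(a)\,\mathbb E[F\,P_a(X_0)(f)] \tag{1}$$
and their analogues for $Z$, where $f$ is bounded and $F$ is a product function of the past up to time $0$. By Lemma 2.1, the joinings form a compact metrizable space $\mathcal J(M,N)$. A coupling with an invariant law in $\Lambda(\mu,\nu)$ defines a joining. Joinings of $M$ with $N[f]$ are the same as joinings of $M$ with $N$.

### 2.4 BISIMULATION METRICS

For a totally bounded Borel pseudometric $h\le1$, the Kantorovich pseudometric is $\mathcal K(h)(p,q)=\inf_{\lambda\in\Lambda(p,q)}\lambda(h)$. It is jointly convex and bounded by total variation. States of different models are compared in their disjoint union.

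With one action, the next statement is the theorem of Ferns and Precup (2014). With several, it replaces their maximum over actions by an average. We recall why it holds.

**Theorem 2.2.** *For $c\in(0,1)$ there is a unique totally bounded Borel pseudometric $\rho_c\le1$ such that*
$$\rho_c(x,y)=(1-c)\theta(x,y)+c\sum_a\alpha(a)\,\mathcal K(\rho_c)(P_a(x),P_a(y)). \tag{2}$$
*Some coupling $K^c$ attains all the infima in (2), and $\rho_c=V_c(K^c)=\min_KV_c(K)$.*

*Proof.* A totally bounded Borel pseudometric $h$ is pulled back from a compact metric space $C$ by a Borel map. Couplings of image measures lift by disintegration, so $\mathcal K(h)$ is pulled back from the compact space of probabilities on $C$. The right side of (2) therefore preserves the class of such pseudometrics. It is a contraction, and the class is closed under uniform limits.

Optimal couplings on $C$ can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). Lifting them gives $K^c$. Iterating (2) gives $\rho_c\le V_c(K)$, with equality for $K^c$. □

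The value function formula shows that the relation $\rho_c=0$, which is bisimilarity, does not depend on $c$. It also gives
$$\rho_b\le\rho_c/(1-c)\qquad(b\le c). \tag{3}$$

Write $d=\rho_{1/2}$. A model is *reduced* if $(S,d)$ is a compact metric space. Every model has a reduced *quotient*, obtained by identifying bisimilar states and completing. Indeed, (2) makes the reward and the image kernels Lipschitz, so they extend to the completion, and (2) persists by continuity. Each state is bisimilar to its image.

## 3 FORGETFUL MODELS

**Definition 3.** For a model $M$, put
$$\Delta_M(c)=(\mu\otimes\mu)(\rho_c),\qquad \kappa(M)=\limsup_{c\uparrow1}\Delta_M(c).$$
The model is *forgetful* if $\kappa(M)=0$. For two models, put
$$D_c(M,N)=\mathcal K(\rho_c)(\mu,\nu),\qquad D(M,N)=\sup_{0<c<1}D_c(M,N).$$

Both $D_c$ and $D$ satisfy the triangle inequality.

The idea behind this section is as follows. If $\Delta_M(c)$ is small and $N$ is close to $M$ at discount $c$, then *every* coupling of $\mu$ and $\nu$ has small mean distance $\rho_c$. We can therefore run $K^c$ forever without accumulating error. Accuracy at one horizon becomes accuracy at all horizons. We apply this first to finite models, and then to approximate encodings of $M$ by noise, which Baire's theorem makes exact.

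### 3.1 FROM ONE DISCOUNT FACTOR TO ALL

**Theorem 3.1.** *Every joining satisfies $\mathbb E\rho_c(X_0,Z_0)\le\mathbb E\theta(X_0,Z_0)$ for all $c$. Moreover,*
$$D(M,N)=\lim_{c\uparrow1}D_c(M,N)=\min_{\mathcal J(M,N)}\mathbb E\theta(X_0,Z_0),$$
*and the minimum is attained by a coupling with an invariant law.*

*Proof.* In a joining, (2) gives
$$\mathbb E\rho_c(X_0,Z_0)\le(1-c)\mathbb E\theta(X_0,Z_0)+c\,\mathbb E\rho_c(X_1,Z_1).$$
Stationarity yields the first claim. Hence $D$ is at most the cost of any joining.

Conversely, run $K^c$ from a coupling of $\mu$ and $\nu$ that attains $D_c$. Let $\tau$ be independent, with $\Pr(\tau=t)=(1-c)c^t$. Then $\mathbb E\theta(X_\tau,Z_\tau)=D_c$. The law of
$$(X_\tau,Z_\tau,A_{\tau+1},X_{\tau+1},Z_{\tau+1})$$
has fixed one-coordinate marginals. It satisfies (1) and its analogue for product functions $F$ of the first pair of states. The laws of its two pairs differ by at most $1-c$ in total variation.

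Let $c\uparrow1$ along a sequence realizing $\liminf D_c$, and take a limit point using Lemma 2.1. It disintegrates into a coupling and an invariant law. Its cost is $\liminf D_c$, since $\theta$ is a uniform limit of sums of product functions. □

This gives $D$ an operational meaning. Suppose a controller watches $X$, and its payoff at time $t$ depends arbitrarily on its decisions so far and is 1-Lipschitz in $r(X_t)$. A controller watching $Z$ can simulate $X$ through the coupling and copy those decisions. It loses at most $D(M,N)$ per step in expectation, at every horizon.

**Lemma 3.2.** *If $c\le b<1$ and $\lambda\in\Lambda(\mu,\nu)$, then $\lambda(\rho_b)\le D_c(M,N)+2\Delta_M(c)$. In particular,*
$$D(M,N)\le D_c(M,N)+2\Delta_M(c). \tag{4}$$

*Proof.* Call the bound $s$. First let $b=c$. Take $(X,Z)\sim\lambda$, choose $X'$ so that $(X',Z)$ attains $D_c$, and let $X''\sim\mu$ be independent. The triangle inequality along $X,X'',X',Z$ gives $\lambda(\rho_c)\le s$.

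Now run $K^c$ from $\lambda$. Let $s_t$ and $\theta_t$ be the means of $\rho_c$ and $\theta$ at time $t$. The marginals remain $\mu$ and $\nu$, so $s_t\le s$. By (2),
$$(1-c)\theta_t=s_t-cs_{t+1}. \tag{5}$$
Therefore
$$\lambda(\rho_b)\le(1-b)\sum_{t\ge0}b^t\theta_t=\frac{1-b}{1-c}\Big(s_0+(b-c)\sum_{t\ge1}b^{t-1}s_t\Big)\le s.$$
Letting $b\uparrow1$ and using Theorem 3.1 gives (4). □

We also need a version of the usual simulation lemma.

**Lemma 3.3.** *For $\psi:T\to S$, put*
$$\operatorname{err}_c(\psi)=\int\Big[(1-c)\theta(\psi z,z)+c\sum_a\alpha(a)\mathcal K(\rho_c)\big(P_a(\psi z),\psi Q_a(z)\big)\Big]\nu(dz).$$
*Then $\int\rho_c(\psi z,z)\,\nu(dz)\le\operatorname{err}_c(\psi)/(1-c)$.*

*Proof.* Let $e(z)=\rho_c(\psi z,z)$. We have $\mathcal K(\rho_c)(\psi Q_a(z),Q_a(z))\le Q_a(z)(e)$. Apply the triangle inequality in (2) and integrate. Invariance of $\nu$ gives $\nu(e)\le\operatorname{err}_c(\psi)+c\,\nu(e)$. □

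### 3.2 FINITE MODELS

In this subsection there is one action. We call $M$ *aperiodic* if $\mu$ is ergodic for every power of $P$.

Fix increasingly fine finite partitions $\mathcal Q_k$ that generate the Borel sets of $S$, and let $q_k(x)$ be the cell containing $x$. The *aggregated model* $M_k$ has as states the cells of positive measure. Its rewards and transition probabilities are $\mu$-averages over cells.

Fix also $k(n)\to\infty$ with $|\mathcal Q_{k(n)}|=o(n)$. The *empirical model* $N_n$ is built from $X_0,\dots,X_{n-1}$. Its states are the visited cells of $\mathcal Q_{k(n)}$, with their observed mean rewards and transition frequencies. We count $X_0$ as the successor of $X_{n-1}$, so that the visit frequencies $\nu_n$ are invariant.

**Theorem 3.4.** *Let $M$ be aperiodic and write $\kappa=\kappa(M)$. Then*
$$\frac\kappa2\le\inf_{N\text{ finite}}D(M,N)\le\kappa,\qquad \kappa\le\inf_{K\in\Lambda(P,P)}(\mu\otimes\mu)(J(K))\le2\kappa. \tag{6}$$
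*Moreover, the following are equivalent.*

1. *$M$ is forgetful.*
2. *$M$ is a $D$-limit of finite models.*
3. *$\sup_c\int\rho_c(x,q_k(x))\,\mu(dx)\to0$ as $k\to\infty$.*
4. *$\mathbb E\,D(M,N_n)\to0$ as $n\to\infty$.*

We first treat a fixed discount factor.

**Lemma 3.5.** *For every one-action model and every $c$, $\int\rho_c(x,q_k(x))\,\mu(dx)\to0$. If $\mu$ is ergodic, then also $\mathbb E\,D_c(M,N_n)\to0$.*

*Proof.* Fix $\eta>0$. Since $\rho_c$ is totally bounded and the partitions generate, there is a map $\psi:S\to S$, constant on the cells of some $\mathcal Q_j$, such that $e(x)=\rho_c(\psi x,x)$ satisfies $\mu(e)\le\eta$. By (2),
$$(1-c)\theta(\psi x,x)+c\,\mathcal K(\rho_c)(P(\psi x),\psi P(x))\le e(x)+P(x)(e). \tag{7}$$
For $k\ge j$, regard $\psi$ as a map from $M_k$ to $M$. Convexity and (7) give $\operatorname{err}_c(\psi)\le2\eta$. By Lemma 3.3, the integral in the statement is at most $\eta+2\eta/(1-c)$.

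For $N_n$ with $k(n)\ge j$, let $q$ range over cells and $y$ over the image of $\psi$. Put
$$m_{q,y}=\sum_{t<n}1_{X_t\in q}\big(1_{\psi X_{t+1}=y}-P(X_t)(\psi^{-1}y)\big).$$
These are sums of martingale differences, and $\sum_{q,y}\mathbb E m_{q,y}^2\le n$. Convexity and (7) now give
$$\operatorname{err}_c(\psi)\le\frac1n\sum_{t<n}\big(e(X_t)+P(X_t)(e)\big)+\frac1n\sum_{q,y}|m_{q,y}|+\frac1n,$$
where the last term accounts for the cyclic transition. By Cauchy–Schwarz, the expectation is at most
$$2\eta+\sqrt{|\mathcal Q_{k(n)}||\mathcal Q_j|/n}+1/n.$$
Finally,
$$D_c(M,N_n)\le\eta+\|\psi\mu-\psi\nu_n\|_{TV}+\operatorname{err}_c(\psi)/(1-c).$$
The middle term tends to zero in mean by the ergodic theorem, and $\eta$ is arbitrary. □

*Proof of Theorem 3.4.* Suppose $M$ is forgetful, and fix $c$. Apply (3) to discounts $b\le c$ and Lemma 3.2 to discounts $b\ge c$. Together with Lemma 3.5, this gives
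$$\limsup_k\sup_b\int\rho_b(x,q_k(x))\,\mu(dx)\le2\Delta_M(c).$$
Thus 1 implies 3, without any use of aperiodicity. Likewise, (4) and Lemma 3.5 show that 1 implies 4. Each of 3 and 4 implies 2, and 2 implies 1 by (6). It remains to prove (6).

*Lower bound for finite models.* Let $N$ be finite, and take a joining that attains $D(M,N)$. Split the support of $\nu$ into the cyclic classes of its recurrent classes, and let $p$ be a common period. For a cyclic class $C$, the event $Z_{jp}\in C$ does not depend on $j$. For bounded $f$, ergodicity of $P^p$ gives
$$\mathbb E[f(X_0)1_C(Z_0)]=\mathbb E\Big[\frac1n\sum_{j<n}f(X_{jp})1_C(Z_0)\Big]\longrightarrow\mu(f)\nu(C).$$
So $X_0$ is independent of the class of $Z_0$.

Take two copies $(X,Z)$ and $(X',Z')$ of $(X_0,Z_0)$ that share this class and are conditionally independent given it. Then $X$ and $X'$ are independent, and Theorem 3.1 gives
$$\Delta_M(c)\le2D(M,N)+\mathbb E\rho_c(Z,Z').$$
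Independent copies of a finite chain started in one cyclic class meet almost surely, and can then move together. The last term therefore tends to zero as $c\uparrow1$.

*Upper bound for finite models.* Fix $c$, and choose $z\in S$ with $\int\rho_c(x,z)\mu(dx)\le\Delta_M(c)$. Let $R$ be the model on $S$ with reward $r$ and kernel $(1-c)\delta_z+cP(y)$. The coupling
$$(1-c)\,P(x)\otimes\delta_z+c\,K^c(x,y)$$
of $M$ with $R$ has invariant law $(1-c)\sum_tc^t(\mu\otimes\delta_z)(K^c)^t$. Its cost is $\int\rho_c(x,z)\mu(dx)$, so $D(M,R)\le\Delta_M(c)$.

Two copies of $R$ can jump to $z$ together and agree thereafter. Hence $\Delta_R(b)\le(1-b)/(1-c)$, and $R$ is forgetful. Its aggregated models converge to it in $D$, which gives $\inf_ND(M,N)\le\inf_c\Delta_M(c)\le\kappa$.

*Average reward.* Comparison of Abel and Cesàro means gives $\limsup_{c\uparrow1}\rho_c\le J(K)$. Fatou's lemma then gives the lower bound.

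For the upper bound, run $K^c$ from $(x,y)$ and put $f(x)=\int\rho_c(x,z)\mu(dz)$. Equation (5) holds, with $s_t\le P^t(x)(f)+P^t(y)(f)$. Averaging (5) and applying the ergodic theorem gives $J(K^c)(x,y)\le2\mu(f)=2\Delta_M(c)$ for almost all $(x,y)$. □

The following examples show that a spectral gap is neither necessary nor sufficient for finite approximability.

**Example 1.** Let $X_{t+1}=X_t\pm\sqrt2\pmod1$ with fair signs, Lebesgue measure, and a continuous reward on the circle. There is no spectral gap, and every $P^t(x)$ is singular to $\mu$. Independent copies almost surely come within any prescribed distance of each other, after which they can use the same signs. The model is therefore forgetful.

**Example 2.** Label the free group on two generators with independent uniform values in $[0,1]$. The state is the labelling as seen from a simple random walker, and the reward is the current label. This chain is reversible. On mean-zero functions it acts through copies of the regular representation, so its norm there is less than one (Kesten, 1959).

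Take two independent labellings and fix two paths of length $n$, the first of which visits at least $m=\lceil n/3\rceil$ sites. For small $\varepsilon$, their total reward difference is at most $\varepsilon n$ with probability at most
$$(2\varepsilon n)^m/m!\le(6e\varepsilon)^{n/3}.$$
There are at most $16^n$ pairs of paths. If $\varepsilon$ is small enough, Borel–Cantelli excludes all such pairs for large $n$. The walk has speed $1/2$, so it visits $m$ sites with probability tending to one. Thus, for almost every pair of labellings and all large $n$, every coupling has expected $n$-step cost at least $\varepsilon n/2$. It follows that $\kappa\ge\varepsilon/2$.

### 3.3 AN ISOMORPHISM THEOREM

A model has *branching numbers* $(m_a)_{a\in A}$ if, for almost every $x$, the law $P_a(x)$ is uniform on $m_a$ points when $m_a<\infty$ and is atomless when $m_a=\infty$.

A *noise model* is one whose kernels do not depend on the state. Any branching numbers are realized by a noise model on $[0,1]$ with reward $r(z)=z$. There $\rho_c(z,z')=(1-c)|z-z'|$, so this model is reduced and forgetful. *Uniform noise* is the case in which every kernel is Lebesgue measure.

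**Theorem 3.6.**

1. *A reduced model is forgetful if and only if it has a joining with uniform noise in which $X_0$ is a function of the noise history $G_0$.*
2. *Two reduced forgetful models with the same branching numbers have a joining in which*
$$\sigma(A_s,X_s:s\le t)=\sigma(A_s,Z_s:s\le t)\quad\text{for all }t.$$
*Such joinings form a dense $G_\delta$ subset of $\mathcal J(M,N)$.*

Say that $N$ *can drive* $M$ if, for each action $a$, one of the following holds almost everywhere:

- $Q_a(z)$ is atomless;
- $P_a(x)$ and $Q_a(z)$ are both uniform on the same finite number $m_a$ of points.

Both parts of the theorem rest on the next result.

**Proposition 3.7.** *Let $M$ be reduced and forgetful, and suppose $N$ can drive $M$. The joinings in which $X_0$ is a function of $G_0$ form a dense $G_\delta$ subset of $\mathcal J(M,N)$.*

To prove it, we imitate an arbitrary joining using only the history of $N$. A *test of length $n$* is a product function of $(A_t,X_t,Z_t)_{-n<t\le0}$ that is bounded by one in absolute value and is 1-Lipschitz for $d$ in each $X_t$. By Lemma 2.1 and stationarity, tests generate the topology of $\mathcal J(M,N)$.

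**Lemma 3.8.** *Let $M$ be reduced, and suppose $N$ can drive $M$ and is not a deterministic one-action model. Fix $\lambda\in\mathcal J(M,N)$, finitely many tests $F$ of length $n$, $c\in[1/2,1)$ and $\eta>0$. There is a map $\psi$ from histories of $N$ to a finite subset of $S$ such that $Y_t=\psi(G_t)$ satisfies:*

- *(i) $|\mathbb EF(A,Y,Z)-\lambda(F)|\le\eta$ for each given test;*
- *(ii) $\mathcal K(\rho_c)(\operatorname{law}(Y_0),\mu)\le\eta$;*
- *(iii) $\mathbb E\,\mathcal K(\rho_c)\big(P_{A_1}(Y_0),\operatorname{law}(Y_1\mid G_0,A_1)\big)\le\eta$.*

*Proof.* We first construct $Y$ using auxiliary randomness, arranging that (iii) holds even when this randomness is revealed in advance. We then replace the auxiliary randomness by bits from the remote past of $N$.

Identify $T$ with a Borel subset of $[0,1]$, and put $\zeta(z,a,z')=Q_a(z)([0,z'])$. When $z'\sim Q_a(z)$, this variable is uniform on $[0,1]$ or on $\{1/m_a,\dots,1\}$. Given $(z,a)$, it determines $z'$ almost surely. The pairs $(A_t,\zeta(Z_{t-1},A_t,Z_t))$ are i.i.d. and, by hypothesis, nonconstant. They provide i.i.d. bits $b_t$, each a function of $G_t$, with $p=\Pr(b_t=1)\in(0,1)$.

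*Step 1: one transition.* Let $H_0$ be the joint past under $\lambda$. Let $k(h,a)$ be the conditional law of $(X_1,Z_1)$ given $H_0=h$ and $A_1=a$. For almost every $h$ it couples $P_a(x)$ and $Q_a(z)$, where $x,z$ are the latest states of $h$.

We construct a function $g(h,a,z',v)$ with two properties. Here $Z'\sim Q_a(z)$, and $V$ is independent and uniform on $[0,1]$.

- The pair $(g(h,a,Z',V),Z')$ has law $k(h,a)$.
- The $\mathcal K(\rho_c)$-distance from $P_a(x)$ to the law of $g(h,a,Z',v)$ is as small as we wish on average over $(h,a,v)$.

In the finite case, $m_ak(h,a)$ is a doubly stochastic matrix. By the Birkhoff–von Neumann theorem it is a mixture of permutation matrices. A triangulation of the Birkhoff polytope gives Borel mixture weights. Let $v$ select the permutation. For every $v$, the resulting law is exactly $P_a(x)$.

In the atomless case, let $g_0(h,a,z',w)$ sample $k(h,a)(\,\cdot\mid z')$ from a uniform variable $w$. For a large integer $L$, set
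$$g(h,a,z',v)=g_0\big(h,a,z',\,v+L\zeta(z,a,z')\bmod1\big).$$
The last argument is uniform and independent of $Z'$ when $v=V$, which gives the first property.

For the second, fix $h,a$ and a Borel set $B\subseteq S$. Write the indicator of $g_0\in B$ as a function $f(\zeta,w)$ on the unit square. The function
$$v\longmapsto\Pr\big(g(h,a,Z',v)\in B\big)=\int_0^1f(\zeta,v+L\zeta\bmod 1)\,d\zeta$$
has mean $P_a(x)(B)$ and Fourier coefficients $\hat f(-jL,j)$. Its variance $\sum_{j\ne0}|\hat f(-jL,j)|^2$ tends to zero as $L\to\infty$. Apply this to the cells of a finite partition of $S$ with small $\rho_c$-diameters, and use dominated convergence in $(h,a)$.

*Step 2: a stationary construction.* Take an array $(\beta_{t,i})_{t\in\mathbb Z,i\ge1}$ of independent bits of bias $p$, independent of the run of $N$. From row $t$, generate a uniform variable $V_t$ and an independent mark that is present with small probability $\delta>0$.

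Define joint pasts $\tilde H_t$, whose $(A,Z)$-coordinates are $G_t$, as follows.

- At a marked time, use $V_t$ to sample $\tilde H_t$ from the conditional law under $\lambda$ of the joint past given the history $G_t$.
- At any other time, extend $\tilde H_{t-1}$ by $\big(A_t,\,g(\tilde H_{t-1},A_t,Z_t,V_t),\,Z_t\big)$.

Almost surely every time has an earlier mark, so this defines a stationary process. Let $Y_t$ be the latest $S$-coordinate of $\tilde H_t$.

Condition on the marks. By induction from the last mark and the first property of $g$, each $\tilde H_t$ has the law of $H_0$. Thus $Y_0\sim\mu$. If no mark falls in the test window, then $(A,Y,Z)$ has the law prescribed by $\lambda$ on that window. So the error in (i) is at most $2n\delta$.

Now consider (iii) with the whole array added to the conditioning. A mark at time $1$ contributes at most $\delta$. Otherwise the error is the one made small in Step 1. All three errors can therefore be made arbitrarily small.

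*Step 3: finitely many auxiliary bits.* The variable $Y_0$ is a function of $G_0$ and the rows up to time $0$. By total boundedness and approximation of measurable sets, there are $\ell$ and a finite-valued map $\varphi$ such that
$$Y'_t=\varphi\big(G_t,(\beta_{t-s,i})_{0\le s<\ell,\ 1\le i\le\ell}\big)$$
satisfies $\mathbb E\rho_c(Y_0,Y'_0)\le\delta$.

Replace $Y$ by $Y'$. By (3), the error in (i) grows by at most $n\delta/(1-c)$. The error in (ii) grows by at most $\delta$. By (2), the error in (iii), still conditioned on the array, grows by at most $\delta/c+\delta$. Choose the parameters so that all errors are below $\eta/2$.

*Step 4: removing the auxiliary bits.* Consider the test expectations, the probabilities $\Pr(Y'_0=y)$, and the error in (iii). Each has the form
$$\mathbb E\,\Gamma(\text{run of }N,\ \beta_I),$$
where $\Gamma$ is bounded and $I$ is a fixed finite set of indices $(t,i)$ with $t\le1$. For (iii), the conditional law inside $\Gamma$ is computed by fixing the bits and integrating $Z_1$ against $Q_{A_1}(Z_0)$.

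Substitute $\beta^j_{t,i}=b_{t-ij}$ for $\beta_{t,i}$. For large $j$, the times $t-ij$ with $(t,i)\in I$ are distinct and nonpositive. Along a sufficiently fast-growing sequence of $j$, these sets of times are also disjoint. The vectors $\beta^j_I$ are then i.i.d., with the law of $\beta_I$.

For each value $u$, the variables $1_{\beta^j_I=u}-\Pr(\beta_I=u)$ are bounded and orthogonal. By Bessel's inequality, their inner products with $\Gamma(\text{run},u)$ tend to zero. Summing over $u$ gives
$$\mathbb E\,\Gamma(\text{run},\beta^j_I)\longrightarrow\mathbb E\,\Gamma(\text{run},\beta_I).$$

After the substitution, $Y'_t$ is a fixed function $\psi$ of $G_t$. The bits $\beta^j_I$ are functions of $G_0$, so the law computed inside $\Gamma$ is exactly $\operatorname{law}(\psi(G_1)\mid G_0,A_1)$. A large $j$ in the sequence therefore gives (i)–(iii). □

*Proof of Proposition 3.7.* If $N$ is deterministic with one action, so is $M$. Then $\Delta_M(c)=(\mu\otimes\mu)(\theta)$ for all $c$. Forgetfulness gives $\Delta_M(1/2)=0$, so $\mu$ is a point mass and the claim is trivial. Exclude this case.

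Let $O_\varepsilon$ be the set of joinings for which $\mathbb E\,d(X_0,\psi(G_0))<\varepsilon$ for some finite-valued $\psi$. The law of $G_0$ is the same in all joinings. Approximating the level sets of $\psi$ by finite unions of rectangles shows that this expectation is continuous in the joining. So $O_\varepsilon$ is open. Since $d$ is a compact metric, $\bigcap_mO_{1/m}$ is exactly the set in the proposition. By Baire's theorem, it remains to prove that each $O_\varepsilon$ is dense.

Fix $\lambda$, finitely many tests of length $n$, and $\varepsilon>0$. Choose $c\ge1/2$ and then $\eta$ such that
$$2\Delta_M(c)+3\eta/(1-c)^2<\varepsilon.$$
Take $\psi$ from Lemma 3.8, and put $N'=N[r\circ\psi]$. Regard $G_0$ as a state of $N'$. Lemma 3.3 and (iii) give
$$\mathbb E\rho_c(\psi(G_0),G_0)\le\eta/(1-c).$$
Together with (ii), this gives $D_c(M,N')\le2\eta/(1-c)$.

By Theorem 3.1 and (4), there is a joining $\lambda'$ of $M$ with $N'$, and hence with $N$, in which
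$$\mathbb E\,d(X_0,G_0)\le D(M,N')\le2\Delta_M(c)+2\eta/(1-c).$$
By (3), $\mathbb E\,d(G_0,\psi(G_0))\le\eta/(1-c)^2$. Hence $\mathbb E\,d(X_0,\psi(G_0))<\varepsilon$, and $\lambda'\in O_\varepsilon$.

Finally, (i) and the Lipschitz property give $|\lambda'(F)-\lambda(F)|\le(n+1)\varepsilon$ for each test. Since $\varepsilon$ can be arbitrarily small and the sets $O_\varepsilon$ are nested, each of them is dense. □

The converse holds for any kind of noise.

**Lemma 3.9.** *Suppose $M$ has a joining with a noise model $N$ in which $r(X_0)=f(G_0)$ for some $f$. Then $M$ is forgetful.*

*Proof.* Theorem 3.1 gives $D(M,N[f])=0$. By the triangle inequality, $\Delta_M(c)=\Delta_{N[f]}(c)$. Couple two independent histories by appending the same actions and noise to both. At time $t$ they share their latest $t$ entries. Their expected reward difference is therefore at most
$$2\,\mathbb E\big|f(G_0)-\mathbb E[f(G_0)\mid\text{latest }t\text{ entries of }G_0]\big|.$$
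This tends to zero by martingale convergence, and so do its discounted averages as $c\uparrow1$. □

*Proof of Theorem 3.6.* The space of joinings is nonempty by Theorem 3.1. Uniform noise can drive every model, so part 1 follows from Proposition 3.7 and Lemma 3.9.

In part 2, each model can drive the other. Apply Proposition 3.7 in both directions and intersect the two dense $G_\delta$ sets. In a joining from the intersection, each state at time $0$ is a function of the other model's history. Stationarity extends this to all times. □

### 3.4 WIENER'S PROBLEM

Let $(Y_t)_{t\in\mathbb Z}$ be stationary with values in $[0,1]$. Any standard Borel alphabet can be embedded in this interval. Put $X_t=(Y_t,Y_{t-1},\dots)$, and let $p_x$ be the conditional law of $Y_1$ given $X_0=x$.

Say that $Y$ has *constant type* if the list of atom masses of $p_x$, with multiplicities, is the same for almost every $x$. In that case define
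$$A_{t+1}=p_{X_t}(\{Y_{t+1}\}).$$
If there are $m_a$ atoms of mass $a>0$, then $A_{t+1}=a$ with conditional probability $\alpha(a)=am_a$. The remaining probability is assigned to $a=0$. Thus $A_{t+1}$ is independent of the past and takes countably many values.

Let $M_Y$ be the model with these actions, states $x$, and reward $r(X_t)=Y_t$. Its kernel $P_a(x)$ is the law of $X_1$ given $X_0=x$ and $A_1=a$. It has branching numbers $(m_a)$, with $m_0=\infty$ if $0$ is an action.

**Theorem 3.10.** *A stationary process $Y$ has independent innovations if and only if it has constant type and $M_Y$ is forgetful.*

*In particular, suppose the conditional law of $Y_1$ given the past is almost surely atomless. Let $\rho_c$ be the ordinary bisimulation metric of the Markov chain of pasts. Then $Y$ has independent innovations if and only if*
$$\lim_{c\uparrow1}\iint\rho_c(x,x')\,\mu(dx)\,\mu(dx')=0.$$

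*Proof.* Suppose $Y$ has constant type and $M_Y$ is forgetful. Distinct successors of a past have distinct rewards, so the quotient map is injective on them. The quotient therefore has the same branching numbers. Its run generates the same filtration as $Y$, because $Y_t$ is the reward and $A_t$ is a function of $X_t$.

Apply Theorem 3.6(2) to this quotient and a noise model with the same branching numbers. The pairs $\xi_t=(A_t,Z_t)$ are i.i.d. and generate the filtration of $Y$. The joining is stationary, so the coding maps in both directions do not depend on $t$.

Conversely, let $(\xi_t)$ be independent innovations with common law $\pi$. Then $\xi_1$ is independent of $X_0$. Given $X_0$, the variables $Y_1$ and $\xi_1$ determine each other. So, for almost every $x$, the law $p_x$ is the image of $\pi$ under a map that is injective on a set of full measure. Hence $Y$ has constant type, and $A_t=\pi(\{\xi_t\})$.

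Let $N$ be the noise model whose kernel for action $a$ is the law of $\xi_1$ given $A_1=a$. The process $(A_t,X_t,\xi_t)$ is a joining of $M_Y$ and $N$ in which the reward is a function of the noise history. Lemma 3.9 completes the proof. □

## 4 RELATED WORK

Bisimulation metrics for Markov chains are optimal transport distances over causal couplings (Calo et al., 2024). The decision-theoretic reading after Theorem 3.1 is that of the nested distance (Pflug & Pichler, 2012). For finite chains, O'Connor et al. (2022) study optimal stationary couplings, and Brugère et al. (2023) relate them to discounted distances. Theorem 3.1 is the Borel version of that relation. Long-run approximation guarantees are known under quantitative mixing or drift assumptions (Kontoyiannis & Meyn, 2009; Johndrow & Mattingly, 2017). Theorem 3.4 gives a condition that is also necessary, and measures the unavoidable error when it fails.

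Our organizing ideas come from Ornstein's theory (Ornstein, 1974). There, the Bernoulli processes are the $\bar d$-limits of mixing multistep Markov chains, and they can be learned from one trajectory (Ornstein & Weiss, 1990). Forgetfulness corresponds to the very weak Bernoulli property, and inequality (4) to being finitely determined. Sharing actions corresponds to the relative theory of Thouvenot (1975). The use of Baire's theorem on joinings is due to Burton and Rothstein (1977). Classical couplings and isomorphisms may inspect the future, however, so they need not preserve the information available to a controller.

On Wiener's problem, Rosenblatt (1960) and Hanson (1963) represented classes of Markov chains as functions of past noise, without invertibility. Ashley et al. (1997) classified finite one-sided Markov chains. Vershik's standardness criterion, which also uses iterated Kantorovich metrics, treats the version in which the coding may vary with time (Vershik, 2017). Laurent (2010) relates that theory to the stationary problem. Example 2 belongs to the family of random walks in random scenery studied by Vershik and by Kalikow (1982).

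The closest work is that of Hoffman and Rudolph (2002). They characterize the uniformly $m$-to-one endomorphisms that are one-sided Bernoulli shifts, using a matching distance on trees, one-sided joinings and a copying argument. Up to discounting in place of averaging, their theorem is the case of Theorem 3.10 with one action and finite branching. We follow their overall strategy. Lemma 3.8, which draws its auxiliary randomness from the remote past, lets the argument cover atomless, non-uniform and mixed conditional laws together.

## 5 CONCLUSIONS AND FUTURE WORK

For stationary aperiodic processes, the long-run bisimulation metric measures the unavoidable error of finite-state modelling. When it vanishes, ordinary aggregation and ordinary transition counting work at all horizons. When it does not, no finite model is arbitrarily accurate. Together with the atom masses of the conditional laws, the same kind of metric decides whether a process is a causal re-encoding of independent noise.

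Our results concern a fixed policy or independently sampled actions. They do not characterize finite approximability for the metric that maximizes over actions, where an adversary can steer the process away from any given invariant measure. That is the main remaining question for control.

Theorem 3.4 also shows that the two quantities compared by Ferns and Precup, the limiting metric and the optimal average cost of a coupling, agree in mean within a factor of two. We do not know whether they are equal for every aperiodic model.
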